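# On the Limits of Linear-Conic Models for Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vladu, Megretski and Rantzer use a rank one decomposition to turn integral quadratic constraints on a linear system into linear constraints on a finite-dimensional cone. We determine how far this reduction extends to constant coefficient systems $\partial_jx=A_jx+B_ju$ on $\mathbb R^d$, with quadratic weights on $(x,u)$ that may vary from point to point. We allow any translation-invariant model over any finite-dimensional convex cone, with integrable lifts or bounded multipliers, and a loss of any constant factor. Such a model exists if and only if $d=1$ or the states of all compactly supported trajectories lie on one line. In every other case, each sound Kalman–Yakubovich–Popov test of this kind is arbitrarily conservative, already for weights depending on one coordinate. For $d=1$ and a controllable system of order $n$, we show that every such model needs $n(n+1)/2$ states, so the known one is minimal.

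## 1 Introduction

A standard way of verifying an integral quadratic constraint on a linear system is to find a storage function that makes the inequality hold pointwise. For ordinary differential equations, the Kalman–Yakubovich–Popov (KYP) Lemma says that nothing is lost in this way [2]. Recent work explains this through linear dynamics on cones [1, 3, 4]. In particular, Vladu, Megretski and Rantzer consider the linear equation obeyed by $zz^T$, where $z=(x,u)$ and $\dot x=Ax+Bu$. They show that each of its piecewise analytic positive semidefinite solutions is a sum of terms $z_lz_l^T$, where $z_l$ solves the system or has zero state [1, Theorem 4]. Their conic theory admits arbitrary finite-dimensional convex cones. One may therefore ask whether another cone gives a smaller model, or a model for partial differential equations.

In several independent variables, particular certificates are known to fail. Terpstra [5] found constant quadratic forms in the gradient of a map $\mathbb R^3\to\mathbb R^3$ whose integrals are nonnegative, but which no null Lagrangian makes pointwise nonnegative. Pillai and Willems [6] recover local storage functions for controllable systems and constant supply rates by admitting latent variables. For nonlinear problems, Korda and Rios-Zertuche [7] show that the occupation measure relaxation, which is exact under suitable hypotheses for one independent or one dependent variable, can have a gap otherwise; see also [8]. These negative results each concern one relaxation. They leave open whether a better cone, or more auxiliary variables, would close the gap or at least bound it.

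The purpose of this paper is to give lower bounds that hold for all finite-dimensional cones at once. We consider constant coefficient systems on $\mathbb R^d$ in which the first derivatives of the state are linear in $(x,u)$, and translation-invariant models with integrable lifts or bounded multipliers. For $d\ge2$, such a model captures variable weights up to a constant factor only when the state is essentially scalar (Theorem 1). For $d=1$ and a controllable system, the model of [1] has the least possible number of states, even among approximate models (Theorem 2). The positive cases of Theorem 1 are essentially known, and the contribution lies in the lower bounds, which to our knowledge are new.

The proofs borrow several ideas. The counting resembles the fooling set method for extended formulations [9], here combined with Radon's partition argument or the Borsuk–Ulam theorem. The hard inequalities exploit the evenness of solutions of Mizohata-type equations, cf. [10]. We transfer this effect to general systems by passing to slowly varying envelopes.

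Section 2 fixes notation. Section 3 states the results and two applications, Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

We write $\mathcal S^q$ for the real symmetric $q\times q$ matrices and $\mathcal S^q_+$ for the positive semidefinite ones. For a convex cone $K$, the dual cone is $K^*$, and $a\preceq_{K^*}0$ means $-a\in K^*$. We use the fact that in finite dimensions the integral of a $K$-valued integrable function lies in $K$. The imaginary unit is $\mathrm i$, the product $a\cdot b=\sum a_jb_j$ is bilinear, and $\bar f$ is the polynomial whose coefficients are conjugate to those of $f$.

Points of $\mathbb R^d$ are written $t=(t_1,s)$. We consider the system
$$\partial_jx=A_jx+B_ju,\qquad j=1,\dots,d,\tag{1}$$
with real matrices, $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z=(x,u)\in\mathbb R^q$. A *solution* is a locally square integrable $z$ satisfying (1) on $\mathbb R^d$ in the sense of distributions. A *trajectory* is a smooth solution with compact support. Let $n_c$ be the dimension of the span of all values $x(t)$ of all trajectories. For $d=1$, this span is the controllable subspace.

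A *weight* is a smooth function $M:\mathbb R^d\to\mathcal S^q$ which is bounded together with each of its derivatives. We put $M[z]=\int z^TMz\,dt$, and denote by $M^\pm[z]$ the same integral over $\pm t_1>0$. A weight is *valid* if $M[z]\ge0$ for all trajectories.

We shall need the following form of the reflection principle.

**Lemma 1.** *Let $d\ge2$ and $\Omega=(-T,T)\times(0,1)^{d-1}$. If $\psi\in H^1(\Omega,\mathbb C)$ satisfies $(\partial_1\pm\mathrm i\partial_2)\psi=0$ where $\pm t_1>0$, then $\psi$ is even in $t_1$.*

*Proof.* On $t_1>0$, the function $\psi(t_1,s)-\psi(-t_1,s)$ is annihilated by $\partial_1+\mathrm i\partial_2$ and has zero trace at $t_1=0$. Its extension by zero thus lies in $H^1(\Omega)$ and is holomorphic in $t_1+\mathrm it_2$ for almost all values of the other variables. It vanishes for $t_1<0$, hence everywhere. ∎

## 3 Results

A *conic model* consists of finite-dimensional spaces $Z,X$, a convex cone $K\subseteq Z$, and linear maps $E_1,\dots,E_d,L:Z\to X$ and $\Pi:Z\to\mathcal S^q$. Its dynamics are
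$$\sum_j\partial_jE_j(\zeta)=L(\zeta),\qquad \zeta(t)\in K,\tag{2}$$
understood in distributions on $\mathbb R^d$. We call a weight $M$ *certified* if there is a bounded $C^1$ function $p:\mathbb R^d\to X^*$ such that
$$\sum_jE_j^*(\partial_jp)+L^*(p)-\Pi^*(M)\preceq_{K^*}0\quad\text{on }\mathbb R^d.\tag{3}$$
For $d=1$ and constant $M,p$, these are the dynamics and the conic inequality of [1].

Let $\gamma\ge1$. The first definition below relaxes the rank one decomposition, and the second relaxes the KYP Lemma.

**Definition 1.** A conic model is a *$\gamma$-lift* if the following hold.

(a) For each trajectory $z$, there is an integrable solution $\zeta$ of (2) with $\Pi(\zeta)=zz^T$.

(b) For each real analytic solution $\zeta$ of (2), there is a finite or countable sum $Q=\sum_lz_lz_l^T$ with $Q\preceq\Pi(\zeta)\preceq\gamma Q$ a.e. Here each $z_l$ is a solution of (1) or a measurable function with $x_l=0$.

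**Definition 2.** A conic model is a *$\gamma$-test* if the following hold.

(a) Every certified weight is valid.

(b) If $V\succeq0$ and $W$ are weights, $W$ is uniformly positive definite and $W-V$ is valid, then $\gamma W-V$ is certified.

Thus a $\gamma$-test bounds the squared gain $\sup V[z]/W[z]$ from above and errs by at most the factor $\gamma$. The main result is the following.

**Theorem 1.** *For the system (1), the following conditions are equivalent:*

*(i) $d=1$ or $n_c\le1$.*

*(ii) There is a $\gamma$-lift for some $\gamma\ge1$.*

*(iii) There is a $\gamma$-test for some $\gamma\ge1$.*

*If they hold, then one model over a positive semidefinite cone is both a $1$-lift and a $\gamma$-test for every $\gamma>1$.*

In one variable, we can determine the least size of a model.

**Theorem 2.** *Let $d=1$ and let $(A_1,B_1)$ be controllable. For every $\gamma\ge1$, each $\gamma$-lift and each $\gamma$-test has $\dim X\ge n(n+1)/2$. The model of [1], in which $X=\mathcal S^n$, attains this bound as a $1$-lift and as a $\gamma$-test for every $\gamma>1$.*

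The proofs are given in Section 4. A small example shows the mechanism behind Theorem 1.

**Example.** Let $n=d=2$ and $\partial_jx=u_j$, and put $\psi=x_1+\mathrm ix_2$. The natural model has $K=\mathcal S^6_+$ and the linear equations for $zz^T$ given by
$$\partial_j(xx^T)=u_jx^T+xu_j^T,\qquad \partial_1(xu_2^T)-\partial_2(xu_1^T)=u_1u_2^T-u_2u_1^T.$$
Let $Q_k$ be the sum of $zz^T$ over the two solutions $\psi=e^{k(|t_1|+\mathrm it_2)}$ and $\psi=\mathrm ie^{k(|t_1|+\mathrm it_2)}$. At $t_1=0$, the blocks $xx^T$ and $xu_2^T$ of $Q_k$ are affine in $k$. Hence the field equal to $(Q_1+Q_{-1})/2$ for $t_1<0$ and to $Q_0$ for $t_1\ge0$ solves the model.

Any term of a decomposition lies in the range of this field. It therefore has $(\partial_1-\mathrm i\partial_2)\psi=0$ on the left and $\nabla\psi=0$ on the right, so $\psi$ is constant by Lemma 1. But the block $xx^T$ equals $\cosh(2t_1)I$ on the left. No decomposition exists, even up to a constant factor.

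To defeat all models, we need arbitrarily many independent effects of this kind. A *dominated pair* $(V,W)$ consists of positive semidefinite weights that depend on $t_1$ only and for which $W-V$ is valid. We call it *local* if, in addition, both weights have compact support in $t_1$, the form $z^TVz$ depends on $x$ only, and for some $\varrho>0$,
$$\int_Sz^TVz\,dt\le\int_Sz^TWz\,dt,\qquad S=\mathbb R\times(0,\varrho)^{d-1},\tag{4}$$
for all solutions $z$. Summing (4) over translates of $S$ shows that it implies the validity of $W-V$.

**Theorem 3.** *Let $d\ge2$ and $n_c\ge2$. After a renumbering of the coordinates, for every $N$ and $\delta>0$ there are local dominated pairs $(V_i,W_i)$ and trajectories $z_i$, $i=1,\dots,N$, such that*
$$V_i^+[z_i]\ge1,\qquad W_i^+[z_i]\le\delta,\qquad W_i[z_j]\le\delta\quad(i\ne j).\tag{5}$$

In words, the $i$th trajectory collects a reward on the right which is paid for on the left, and only the $i$th inequality registers the payment. A model has to carry all $N$ accounts across $t_1=0$.

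**Remark 1.** Every condition of the form $(M,p,\nabla p)\in C$, with $C$ a closed convex cone, can be written as (3) by taking $K=C^*$. The cone need not be semialgebraic, and $p$ need not represent a quadratic storage function.

**Remark 2.** Variable weights are essential. The valid constant weights form a closed convex cone, which can itself serve as $K^*$. The rank one decomposition, however, is a pointwise statement, and so it applies to all variable weights at once.

### 3.1 Applications

Consider first $r$ real functions on $\mathbb R^d$. Let $x$ collect their derivatives of order less than $k$, where $k\ge1$, and let $u$ collect those of order $k$. This is a system (1) with $n_c=n$. Similarly, divergence-free vector fields form a system (1) in which $u$ is the traceless gradient, and $n_c=d$ for $d\ge2$. Theorem 1 gives the following.

**Corollary 1.** *Quadratic integral inequalities with variable coefficients in the derivatives up to order $k\geq1$ of $r$ compactly supported functions on $\mathbb R^d$ admit a $\gamma$-test for some $\gamma$ if and only if $d=1$ or $r=k=1$. First order inequalities for compactly supported divergence-free fields on $\mathbb R^d$, $d\ge2$, admit none.*

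**Remark 3.** For $d=k=2$ and $r=1$, a constant weight is valid exactly when a polynomial of degree at most four in two variables is nonnegative. By Hilbert's theorem on ternary quartics, a linear matrix inequality decides this. The obstruction in Corollary 1 is therefore different from Terpstra's gap between nonnegative polynomials and sums of squares.

In (1), the weights have access to all first derivatives of the state. For wave equations, much less is needed. Definition 2 applies verbatim to the trajectories below.

**Proposition 1.** *Let $d\ge2$, and let $\mathcal A$ be a real constant coefficient differential operator in $s$ whose symbol is nonnegative and nonconstant, such as $-\Delta_s$ or $\Delta_s^2$. For the smooth compactly supported $z=(y,u)$ satisfying $\partial_1^2y+\mathcal Ay=u$, there is no $\gamma$-test for any $\gamma$. This remains true if Definition 2(b) is imposed only for diagonal weights depending on $t_1$ alone.*

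## 4 Proofs

We begin with two gluing lemmas. The first makes no use of the form of (1).

**Lemma 2.** *Let a $\gamma$-test, dominated pairs $(V_i,W_i)$, $i=1,\dots,N$, and $\kappa>0$ be given. There are $e_i\in X^*$ with the following property. If $\alpha,\beta\in\mathbb R^N_+$ and $\sum\alpha_ie_i=\sum\beta_ie_i$, then every trajectory satisfies*
$$\sum_i\alpha_iV_i^+[z]\le\gamma\sum_i\big(\alpha_iW_i^+[z]+\beta_iW_i^-[z]\big)+\kappa\sum_i(\alpha_i+\beta_i)\|z\|_{L^2}^2.$$

*Proof.* The weight $\gamma W_i-V_i+\frac\kappa2I$ is certified. Since $K^*$ is a closed convex cone, (3) is preserved when $M$ and $p$ are convolved with the same nonnegative kernel. A narrow mollifier thus gives a weight $M_i\preceq\gamma W_i-V_i+\kappa I$, depending on $t_1$ only, with a certificate all of whose derivatives are bounded.

Average this certificate over translations by $s\in[-r,r]^{d-1}$. The averages still certify $M_i$, and their derivatives with respect to $s$ are $O(1/r)$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a bounded Lipschitz certificate $p_i(t_1)$. Put $e_i=p_i(0)$.

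Define $(M,p)$ as $\sum\alpha_i(M_i,p_i)$ for $t_1>0$ and as $\sum\beta_i(M_i,p_i)$ for $t_1\le0$. Then $p$ is bounded and Lipschitz, and (3) holds for $t_1\ne0$. Every mollification of $M$ is therefore certified, hence valid. In the limit, $M[z]\ge0$. Inserting the bound on $M_i$ and dropping the terms $-\beta_iV_i^-[z]$ gives the claim. ∎

**Lemma 3.** *Let a $\gamma$-lift and trajectories $z_1,\dots,z_N$ be given. There are $e_j\in X$ with the following property. If $\alpha,\beta\in\mathbb R_+^N$ and $\sum\alpha_je_j=\sum\beta_je_j$, then every local dominated pair satisfies*
$$\sum_j\alpha_jV^+[z_j]\le\gamma\sum_j\big(\alpha_jW^+[z_j]+\beta_jW^-[z_j]\big).$$

*Proof.* Integrate a lift of $z_jz_j^T$ over $s$. This gives an integrable $K$-valued function $\zeta_j(t_1)$ with $\frac d{dt_1}E_1(\zeta_j)=L(\zeta_j)$. Let $e_j$ be the value at $0$ of the continuous representative of $E_1(\zeta_j)$.

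The function equal to $\sum\alpha_j\zeta_j$ for $t_1>0$ and to $\sum\beta_j\zeta_j$ for $t_1\le0$ satisfies the same equation. Its convolution $\zeta$ with a Gaussian is a real analytic solution of (2), independent of $s$.

Take $Q$ from Definition 1(b). Every term of $Q$ satisfies (4), trivially so if $x_l=0$. Hence
$$\int_S\operatorname{tr}(V\Pi(\zeta))\le\gamma\int_S\operatorname{tr}(VQ)\le\gamma\int_S\operatorname{tr}(WQ)\le\gamma\int_S\operatorname{tr}(W\Pi(\zeta)).$$
Divide by $\varrho^{d-1}$, let the width of the Gaussian tend to zero, and drop the terms $\beta_jV^-[z_j]$ on the left. ∎

**Proof of Theorem 3.** We first select two state components (Step 1) and two first order expressions in them (Step 2). We then prove a reflection inequality (Step 3), construct wave packets (Step 4), and fix the constants (Step 5).

*Step 1.* Write (1) as $R(\partial)z=0$, and let $\mathcal N$ be the kernel of $R$ over the field $\mathbb F=\mathbb R(\sigma_1,\dots,\sigma_d)$. We claim that some element of $\mathcal N$ has two state components that are linearly independent over $\mathbb R$.

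Suppose not. Then the state part of each element is an $\mathbb F$-multiple of a constant real vector. If two independent vectors $a,a'$ occurred, then $a+\sigma_1a'$ would be a state part too, which is excluded. So all state parts lie in $\mathbb Fa$ for a single $a$. Outside a proper algebraic set, $\ker R(\sigma)$ is spanned by the values of a basis of $\mathcal N$. Taking Fourier transforms, we find that every trajectory has $x(t)\in\mathbb Ra$, contrary to $n_c\ge2$.

Call the two components $x_1,x_2$. We next find a real polynomial vector $h\in\mathcal N$, real polynomials $f_1,f_2$ and a real linear form $\ell$ such that $\rho=h_2/h_1=f_2/f_1$ is nonconstant and
$$f_2(\partial)x_1-f_1(\partial)x_2=\ell(z)\quad\text{for all solutions}.\tag{6}$$
There are two cases.

- If the projection of $\mathcal N$ onto these components is $\mathbb F^2$, choose $h$ with $h_2=\sigma_1h_1\ne0$, and take $f_1=1$, $f_2=\sigma_1$. Then (6) follows from (1).
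- Otherwise, let $h$ be the element from the claim, with denominators cleared. The row $(h_2,-h_1,0,\dots,0)$ annihilates $\mathcal N$. A nonzero polynomial multiple $(f_2,-f_1,0,\dots,0)$ of it is thus a polynomial combination of the rows of $R$, and (6) holds with $\ell=0$.

Renumber the coordinates so that $\rho$ depends on $\sigma_1$. For generic $\xi\in\mathbb R^{d-1}$, the map $\lambda\mapsto\rho(\lambda,\mathrm i\xi)$ is nonconstant, hence open. We can therefore choose $\omega=(\lambda,\mathrm i\xi)$ with
$$\lambda\notin\mathbb R,\qquad \rho(\omega)\notin\mathbb R,\qquad f_1(\omega)h_1(\omega)\ne0.$$
Replace $x_2$ by a suitable real combination of $x_1$ and $x_2$, and change $h_2,f_2,\ell$ accordingly, so that $\rho(\omega)=-\mathrm i$. Set
$$w=x_1+\mathrm ix_2,\qquad f=f_2+\mathrm if_1,\qquad g=h_1+\mathrm ih_2.$$
Then (6) reads $\operatorname{Re}(f(\partial)w)=\ell(z)$, and
$$f(\omega)=0,\qquad\bar f(\omega)\ne0,\qquad g(\omega)\ne0,\qquad g(\bar\omega)=0,\qquad fg+\bar f\bar g=0.\tag{7}$$

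*Step 2.* Let $\nu_\pm=(1,\pm\mathrm i,0,\dots,0)$. We construct polynomials $b_\pm(\sigma)=\beta_\pm\cdot(\sigma-\omega)$ such that $c_\pm=\bar fb_\pm-\bar b_\pm f$ satisfies
$$c_\pm(\omega)=0,\qquad\nabla c_\pm(\omega)=\mu_\pm\nu_\pm,\qquad\mu_\pm\ne0.\tag{8}$$
The first equality is automatic. With $\theta=\operatorname{Im}\omega$, the gradient equals $\Theta\beta_\pm$, where $\Theta$ is the real-linear map
$$\Theta\beta=\bar f(\omega)\beta-2\mathrm i\,\overline{(\beta\cdot\theta)}\,\nabla f(\omega).$$
The scalar $(\Theta\beta)\cdot\theta$ equals $\bar f(\omega)(\beta\cdot\theta)$ plus a fixed multiple of $\overline{\beta\cdot\theta}$. It is thus nonzero for some $\beta_0$. Also $\nu_\pm\cdot\theta\ne0$, since $\theta_1\ne0$. Put
$$\mu_\pm=\frac{(\Theta\beta_0)\cdot\theta}{\nu_\pm\cdot\theta},\qquad\beta_\pm=\beta_0+\frac{\mu_\pm\nu_\pm-\Theta\beta_0}{\bar f(\omega)}.$$
The last fraction has zero product with $\theta$, so $\Theta$ multiplies it by $\bar f(\omega)$. This proves (8).

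*Step 3.* Given a solution and $\varepsilon>0$, define functions of $\tau=\varepsilon t$ by
$$\psi=e^{-\omega\cdot t}w,\qquad r_0=\varepsilon^{-1}e^{-\omega\cdot t}\ell(z),\qquad r_\pm=\varepsilon^{-1}e^{-\omega\cdot t}\operatorname{Re}(b_\pm(\partial)w).$$
With $\nabla$ now taken in $\tau$, put
$$F=|\psi|^2+|\nabla\psi|^2,\qquad G_\pm=|r_0|^2+|r_\pm|^2,$$
and let $G=G_\pm$ where $\pm\tau_1>0$. By (1), the first derivatives of $w$ are linear in $z$. Moreover, $|e^{-\omega\cdot t}|$ depends on $t_1$ only. Hence $|\psi|^2$, $F$ and $G_\pm$ are positive semidefinite quadratic forms in $z(t)$, with smooth coefficients depending on $t_1$ only.

Eliminating $\bar w$ between $\operatorname{Re}(b_\pm(\partial)w)$ and $\operatorname{Re}(f(\partial)w)=\ell(z)$ gives the distributional identity
$$\varepsilon^{-1}c_\pm(\omega+\varepsilon\nabla)\psi=2\bar f(\omega+\varepsilon\nabla)r_\pm-2\bar b_\pm(\omega+\varepsilon\nabla)r_0.\tag{9}$$

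Let $\Omega=(-T,T)\times(0,1)^{d-1}$, $0\le v\in C_c^\infty(0,T)$ and $\eta>0$. We claim that there is $\Lambda>0$ such that, for all $\varepsilon\le1/\Lambda$ and all solutions,
$$\int_\Omega v(\tau_1)|\psi|^2\,d\tau\le\int_\Omega\big(v(-\tau_1)|\psi|^2+\eta F+\Lambda G\big)\,d\tau.\tag{10}$$

If not, there are violating solutions with $\Lambda\to\infty$ and $\varepsilon\to0$, normalized by $\int_\Omega F=1$. They satisfy $\int_\Omega G\le(\max v)/\Lambda\to0$. By Rellich's theorem, a subsequence of the functions $\psi$ converges weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$ to some $\psi_\infty$.

Pass to the limit in (9) on each half of $\Omega$. By (8), we obtain $\nu_\pm\cdot\nabla\psi_\infty=0$ where $\pm\tau_1>0$. Lemma 1 shows that $\psi_\infty$ is even in $\tau_1$. But the violation of (10) gives
$$\int_\Omega v(\tau_1)|\psi_\infty|^2\ge\int_\Omega v(-\tau_1)|\psi_\infty|^2+\eta,$$
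a contradiction. Note that (10) persists when $\Lambda$ is increased.

*Step 4.* For $\Phi\in C_c^\infty(\mathbb R^d,\mathbb C)$, put
$$\phi(t)=e^{\omega\cdot t}\Phi(\varepsilon t)/g(\omega),\qquad z=h(\partial)(\phi+\bar\phi).$$
This is a trajectory with $w=g(\partial)(\phi+\bar\phi)$. We claim that, as $\varepsilon\to0$,
$$\begin{gathered}r_0=0,\qquad\psi=\Phi+O(\varepsilon),\qquad|\nabla\psi|\le C|\nabla\Phi|+O(\varepsilon),\\ |r_\pm|\le C|\nu_\pm\cdot\nabla\Phi|+O(\varepsilon).\end{gathered}\tag{11}$$
Here $C$ does not depend on $\Phi$, and the error terms are uniform and supported in $\operatorname{supp}\Phi$.

The first statement follows from $f_2h_1=f_1h_2$. The second follows from $g(\bar\omega)=0$ and $|e^{\bar\omega\cdot t}|=|e^{\omega\cdot t}|$. The third holds because $(\sigma-\omega)g(\sigma)$ vanishes at both $\omega$ and $\bar\omega$.

For the fourth, note that $\operatorname{Re}(b_\pm(\partial)w)=\operatorname{Re}(a_\pm(\partial)\phi)$, where $a_\pm=b_\pm g+\bar b_\pm\bar g$ is a real polynomial. By (7), $\bar fa_\pm=gc_\pm$. So (8) shows that $a_\pm(\omega)=0$ and that $\nabla a_\pm(\omega)$ is a multiple of $\nu_\pm$. Taylor expansion of $a_\pm(\omega+\varepsilon\nabla)$ completes the proof of (11).

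*Step 5.* Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\int\chi(r)e^{-r^2}dr=2$. For $k\ge2$, set $k_j=jk$, $T=k_N+1$ and
$$v_i(r)=e^{-r^2}\chi(r-k_i),\qquad\varphi_j(r)=e^{k_j|r|-k_j^2/2}.$$
Then
$$\int v_i(\pm r)\varphi_j(r)^2\,dr=\int\chi(r-k_i)e^{-(r-k_j)^2}\,dr.$$
This equals $2$ for $i=j$. We fix $k$ so large that it is less than $\delta/4$ for $i\ne j$. The remaining choices are made in the following order.

1. Choose $\eta>0$ with $\eta(1+2C^2k_j^2)\int_{-T}^T\varphi_j^2<\delta/4$ for all $j$.
2. Choose $\Lambda$ so that (10) holds for all $v_i$.
3. Put $\Phi_j=\tilde\varphi_j(\tau_1)e^{\mathrm ik_j\tau_2}\vartheta(\tau_2,\dots,\tau_d)$. Here $\tilde\varphi_j\in C_c^\infty(\mathbb R)$ is close to $\varphi_j$ in $H^1(-T,T)$, and $\vartheta\in C_c^\infty(\mathbb R^{d-1})$ has $\|\vartheta\|_{L^2}=1$ with $\|\nabla\vartheta\|_{L^2}$ small.
4. Choose $\varepsilon\le1/\Lambda$ small, and let $z_j$ be the trajectory obtained from $\Phi_j$ in Step 4.

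The function $\varphi_j(\tau_1)e^{\mathrm ik_j\tau_2}$ is annihilated by $\nu_\pm\cdot\nabla$ where $\pm\tau_1>0$. By (11), choices 3 and 4 can thus be made so that $z_j$ satisfies
$$\int v_j(\tau_1)|\psi|^2>1,\qquad\int v_i(-\tau_1)|\psi|^2<\frac\delta4\ \ (i\ne j),\qquad\eta\int F<\frac\delta4,\qquad\Lambda\int G<\frac\delta4,$$
where all integrals are taken in $\tau$ over $|\tau_1|<T$. Define
$$z^TV_iz=\varepsilon^dv_i(\tau_1)|\psi|^2,\qquad z^TW_iz=\varepsilon^d\Big(v_i(-\tau_1)|\psi|^2+\sum_\pm\mathbf 1_{(0,T)}(\pm\tau_1)(\eta F+\Lambda G_\pm)\Big).$$
Then (10) is (4) with $\varrho=1/\varepsilon$, and (5) holds with strict inequalities. Finally, replace the indicator function by a smooth compactly supported majorant that is close to it in $L^1$. This preserves (4) and (5), and makes $W_i$ a weight. ∎

**Proof of Theorem 1.**

*(ii) or (iii) ⇒ (i).* Suppose that $d\ge2$ and $n_c\ge2$. Apply Theorem 3 with $N=\dim X+1$ and $\delta=1/(3\gamma N)$. Take the vectors $e_i$ from Lemma 3 in the case of a lift. In the case of a test, take them from Lemma 2 with $\kappa N\max_i\|z_i\|_{L^2}^2\le1/3$.

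There is a linear relation $\sum c_ie_i=0$ with $\max_i|c_i|=1$ and $c_j=1$ for some $j$. Let $\alpha$ and $\beta$ be the positive and negative parts of $c$, so that $\alpha_j=1$, $\beta_j=0$ and $\alpha_i+\beta_i\le1$. Use Lemma 2 with $z=z_j$, or Lemma 3 with $(V,W)=(V_j,W_j)$. By (5), either gives
$$1\le\gamma N\delta+\tfrac13=\tfrac23,$$
which is false.

*(i) ⇒ (ii) and (iii).* In the models below, each trajectory has a smooth compactly supported lift. This gives Definition 1(a). It also gives Definition 2(a), by pairing (3) with the lift and integrating. For Definition 2(b) with $\gamma>1$, it suffices to certify every weight $M$ such that $M-\kappa I$ is valid for some $\kappa>0$.

*The case $d=1$.* After restriction to the controllable subspace, we may assume that $(A_1,B_1)$ is controllable. Take $K=\mathcal S_+^{n+m}$, let $\Pi$ be the identity, and let (2) be the equation
$$\dot\zeta_{xx}=A_1\zeta_{xx}+B_1\zeta_{ux}+\zeta_{xx}A_1^T+\zeta_{xu}B_1^T.$$
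By [1, Theorem 4], quoted in Section 1, this is a $1$-lift.

For the test, we use Willems' required supply [2]. Put $M_0=M-\kappa I$. By mollification, its validity extends to all compactly supported solutions. Consider the infimum of $\int_{-\infty}^tz^TM_0z$ over solutions that vanish near $-\infty$ and have $x(t)=a$. Steering to and from $a$ in unit time bounds its absolute value by a constant times $|a|^2$, uniformly in $t$. It obeys the parallelogram law, so it equals $a^TP(t)a$ with $P$ bounded and symmetric. Concatenation gives
$$\big[x^TPx\big]_t^{t'}\le\int_t^{t'}z^TM_0z\qquad(t\le t')$$
along solutions. Taking $u=0$ shows that $P$ is locally of bounded variation. By time invariance, the inequality persists when $P$ and $M_0$ are mollified. For a narrow kernel, the mollified $M_0$ is at most $M$, and differentiation gives (3).

*The case $n_c=1$.* The trajectories have $x=a\phi$ for a fixed $a\ne0$. A nonzero compactly supported $\phi$ solves no nontrivial constant coefficient equation, so the values of $(\phi,\nabla\phi)$ span $\mathbb R^{1+d}$. Thus (1) can be solved for $u$, linearly, for every value of $(\phi,\nabla\phi)$. The trajectories are therefore exactly the functions
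$$z=J(\phi,\nabla\phi,v),$$
where $J$ is a fixed injective linear map, and $\phi$ and $v$ are arbitrary test functions with $v$ taking values in $\bigcap_j\ker B_j$. Let $K$ be the positive semidefinite cone in these variables, with index $0$ for $\phi$. Take $\Pi(\zeta)=J\zeta J^T$ and the equations $\partial_j\zeta_{00}=2\zeta_{0j}$.

Given a smooth solution $\zeta$, put $\phi=\sqrt{\zeta_{00}}$. Let $y$ be the column of $\zeta$ with index $0$ divided by $\phi$ where $\phi>0$, and let $y=0$ elsewhere. Differentiating $\sqrt{\zeta_{00}+\varepsilon}$ and letting $\varepsilon\to0$ gives $\partial_j\phi=y_j$, so $Jy$ solves (1). The matrix $\zeta-yy^T$ is positive semidefinite, and its row with index $0$ vanishes. The columns of its square root supply the remaining terms, all with zero state. The model is thus a $1$-lift.

For the test, note that the block of $J^TMJ$ belonging to $v$ is uniformly positive definite. Minimizing over $v$ pointwise leaves a form
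$$\mathfrak q=\nabla\phi^TH\nabla\phi+2\phi\,b\cdot\nabla\phi+c\phi^2,$$
whose coefficients are bounded with all derivatives and whose integral dominates a positive multiple of $\|\phi\|_{H^1}^2$. Rapidly oscillating test functions show that $H$ is uniformly positive definite.

By the Allegretto–Piepenbrink theorem [11], nonnegativity of $\int\mathfrak q$ implies that $\operatorname{div}(H\nabla h)=(c-\operatorname{div}b)h$ has a smooth positive solution on $\mathbb R^d$. Harnack's inequality and interior gradient estimates on unit balls [12] show that $\nabla h/h$ is bounded. With $p=b+H\nabla h/h$, we have Jacobi's identity
$$\mathfrak q-\operatorname{div}(p\phi^2)=(\nabla\phi-\phi\nabla h/h)^TH(\nabla\phi-\phi\nabla h/h)\ge0,$$
which gives (3).

*The case $n_c=0$.* Use the same model with $\phi$ omitted and $X=\{0\}$. Validity and certification both reduce to $J^TMJ\succeq0$, and a square root of $\zeta$ gives the decomposition. ∎

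**Proof of Theorem 2.** Attainment was shown above. For the lower bound, write $A=A_1$. Fix a smooth probability density $\chi$ supported in $(0,1)$, and $0\le\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For a unit vector $a\in\mathbb R^n$, put
$$z^TV_az=\chi(t)(a^Te^{-At}x)^2,\qquad z^TW_az=2\chi(-t)(a^Te^{-At}x)^2+C\chi_0(t)|u|^2.$$
Since $\frac d{dt}(e^{-At}x)=e^{-At}B_1u$, this is a local dominated pair for large $C$. By controllability, there are trajectories $z_b$, linear in $b$, that equal $(e^{At}b,0)$ on $[-2,2]$. They satisfy
$$V_a^+[z_b]=(a^Tb)^2,\qquad W_a^-[z_b]=2(a^Tb)^2,\qquad W_a^+[z_b]=0.$$
Hence, for any unit vectors $a_1,\dots,a_N$ and any $\delta>0$, Lemma 2 or Lemma 3 provides vectors $e_i$ in a space of dimension $\dim X$ such that $\sum\alpha_ie_i=\sum\beta_ie_i$ with $\alpha,\beta\ge0$ implies
$$\sum\alpha_ia_ia_i^T\preceq2\gamma\sum\beta_ia_ia_i^T+\delta\sum(\alpha_i+\beta_i)I.\tag{12}$$

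Let $\Sigma$ be the unit sphere of $\mathcal S^n$ in the spectral norm, and let $H_+$ denote the positive part of $H$. Take spectral decompositions of $H_+$ at the points of a fine net in $\Sigma$, and interpolate with a partition of unity. This gives unit vectors $a_i$ and a continuous map $\alpha:\Sigma\to\mathbb R_+^N$ with
$$\Big\|\sum\alpha_i(H)a_ia_i^T-H_+\Big\|\le\delta,\qquad\sum\alpha_i(H)\le n.$$

If $\dim X<n(n+1)/2$, the Borsuk–Ulam theorem yields $H\in\Sigma$ with $\sum\alpha_i(H)e_i=\sum\alpha_i(-H)e_i$. Changing the sign of $H$ if necessary, we have $Hb=b$ for a unit vector $b$. Then $b^TH_+b=1$ and $b^T(-H)_+b=0$. So (12) gives $1-\delta\le2\gamma\delta+2n\delta$, which fails for small $\delta$. ∎

**Proof of Proposition 1.** By Lemma 2 and the first part of the proof of Theorem 1, it suffices to find diagonal dominated pairs and trajectories satisfying (5), for any $N$ and $\delta$. Write $t$ for $t_1$, and $\|\cdot\|$ for the $L^2$ norm in $s$.

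Let $\Omega(\xi)^2$ be the symbol of $\mathcal A$. The Fourier transform in $s$ satisfies
$$\hat y(t+\tau)+\hat y(t-\tau)-2\cos(\tau\Omega)\hat y(t)=\int_{-\tau}^\tau\frac{\sin((\tau-|r|)\Omega)}{\Omega}\,\hat u(t+r)\,dr.$$
For $0<\tau\le1$, this implies
$$\|y(t+\tau)\|^2\le6\Big(\|y(t-\tau)\|^2+\|y(t)\|^2+\int_{t-\tau}^{t+\tau}\|u\|^2\Big).\tag{13}$$

Choose rationally independent $\theta_1,\dots,\theta_N\in(0,1/4)$. Let $\chi$ be a smooth probability density supported in $|r|<\min\theta_i$, and let $\chi_0$ be as in the previous proof. Put
$$z^TV_iz=2\chi(t-\theta_i)y^2,\qquad z^TW_iz=12\big(\chi(t+\theta_i)+\chi(t+3\theta_i)\big)y^2+12\chi_0(t)u^2.$$
Take $\tau=2\theta_i$ and $t=r-\theta_i$ in (13), and average against $\chi(r)$. This shows that $(V_i,W_i)$ is a dominated pair.

By Kronecker's theorem, there are arbitrarily large $\Omega_j$ such that, modulo $2\pi$, the number $\Omega_j\theta_i$ is as close as we please to $0$ for $i=j$ and to $\pi/2$ for $i\ne j$. The symbol of $\mathcal A$ is continuous and unbounded, so we may assume that it takes the value $\Omega_j^2$ at some $\xi_j$. A slow truncation of $\cos(\xi_j\cdot s)$ gives a real test function $\vartheta_j$ with $\|\vartheta_j\|=1$ and $\|(\mathcal A-\Omega_j^2)\vartheta_j\|$ as small as we please.

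Let $y_j$ be $\cos(\Omega_jt)\vartheta_j(s)$, smoothly cut off outside $|t|\le2$, and let $u_j=\partial_1^2y_j+\mathcal Ay_j$. Then $u_j$ is small on $|t|\le2$. The norm $\|y_j(\theta_j)\|$ is close to $1$, whereas $\|y_j(-\theta_i)\|$ and $\|y_j(-3\theta_i)\|$ are small for $i\ne j$. Choosing $\chi$ narrow enough gives (5). ∎

## 5 Conclusions

We have determined when a system of the form (1) has a finite-dimensional, translation-invariant conic model that captures variable quadratic weights up to a constant factor. With integrable lifts or bounded multipliers, this happens only for one independent variable or an essentially scalar state. In one variable, the model behind the rank one decomposition of [1] has the minimal number of states for controllable systems. Outside the two positive cases, no choice of cone and no finite number of auxiliary fields keeps the loss bounded.

The proofs use translation invariance on all of $\mathbb R^d$, together with boundedness of multipliers or integrability of lifts. They do not cover models tailored to a fixed bounded domain, nor operator-valued multipliers. It would also be interesting to classify systems whose weights see fewer derivatives than in (1). Proposition 1 settles this for tests of wave equations, but we leave open the heat equation with weights on temperature and source alone.
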